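\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,hyperref}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Tight approximation bounds for joint replenishment combined with preemptive single machine scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the offline joint replenishment problem combined with preemptive scheduling on a single machine. Each job requires one of arbitrarily many resources, and it can be processed only once this resource has been replenished at or after its release date. A replenishment has a joint cost and a further cost for each resource in it. Let $P$ be the total processing time divided by the smallest processing time.

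We determine the best possible approximation ratio as a function of $P$, including its leading constant, for two objectives: the replenishment cost subject to deadlines, and the replenishment cost plus the maximum tardiness. For every fixed $\eps>0$, a deterministic polynomial time algorithm achieves the ratio $(1+\eps)\ln\ln P+O(1)$, while achieving $(1-\eps)\ln\ln P+O(1)$ is NP-hard for binary encoded input. For the replenishment cost plus a sum of arbitrary non-decreasing job costs we obtain $(2+\eps)\ln\ln P+O(1)$, which is asymptotically tight up to a factor of two. For unit-time jobs and total flow time we obtain the ratio 49. If a job may require two resources, then the deadline and tardiness problems are as hard to approximate as Min-Rep.
\end{abstract}

\section{Introduction}

This paper is about the combination of the joint replenishment problem (JRP) and single machine scheduling introduced by Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi~\cite{GKTB}. Jobs are released over time. Each job waits until its resource is ordered, and then it has to be processed on a machine. Orders have fixed costs, so it pays to postpone and merge them. However, a postponed order may leave the machine idle, and the lost capacity can delay jobs that have nothing to do with that order.

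The known algorithms for this model need strong restrictions. The exact algorithms of~\cite{GKTB} assume a single resource, or a constant number of resources and equal processing times. Gy\"orgyi, Kis and Tam\'asi~\cite{GKT} treat the online problem with the maximum flow time objective, one resource and unit-time jobs. They close by asking what happens with arbitrary processing times and with several resource types.

We allow both extensions at once, together with general scheduling objectives. We address the question that comes before the online one: how well can the problem be solved in polynomial time when the whole input is known? The classical JRP has constant factor approximation algorithms. We show that the machine destroys this property, and we determine by how much. With preemption, deadlines and one resource per job, the approximation threshold is $\ln\ln P$, where $P$ is the ratio of the total processing time to the smallest one. The lower bound holds even without a joint ordering cost. In that case the replenishment problem alone and the scheduling problem alone are both solvable in polynomial time. An upper bound of the same order holds for every sum of non-decreasing job costs.

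{\it Notation.\/} We use the three-field notation as in~\cite{GKT}. The entry $jrp$ refers to the joint replenishment of the resources, $pmtn$ to preemption, and $\bar d_j$ to deadlines that must be met. The replenishment cost is $c_\Q$. Job $j$ has completion time $C_j$ and flow time $F_j=C_j-r_j$. If it has a due date $d_j$, then its tardiness is $T_j=(C_j-d_j)^+$, where $t^+=\max\{t,0\}$. For a vector $x$ and a set $A$ we write $x(A)=\sum_{v\in A}x_v$.

{\it Related work.\/} Without a machine, the JRP has a 1.574-approximation algorithm in the case of deadlines~\cite{B15}, and a 1.791-approximation algorithm in the case of waiting costs~\cite{B14}. Capacities have also been studied in lot-sizing~\cite{Li}, where they bound the size of the orders. Without replenishment costs, preemptive total weighted flow time has a polynomial time approximation scheme~\cite{ARW}. We are not aware of earlier approximation algorithms for the combined problem with many resources and deadlines or general job costs.

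The closest work in terms of methods is the $O(\log\log(np_{\max}))$-approximation algorithm of Bansal and Pruhs~\cite{BP} for $1|r_j,pmtn|\sum f_j$. We follow them in treating the overloaded time intervals as a geometric covering problem with logarithmically many size classes. Like them, we use knapsack cover inequalities~\cite{CFLP} and the quasi-uniform sampling of Varadarajan~\cite{V}, which was developed further in~\cite{CGKS,BPm}. Moving the orders of a resource to the neighbouring joint orders comes from~\cite{LRSS}. Variants of knapsack cover inequalities have been used for batched evictions from buffers and caches~\cite{IM,CLNT}. Our rounding for unit-time jobs follows the scheme of Chakrabarty, Grant and K\"onemann~\cite{CGK}.

There are three new ingredients. The first is an inequality that removes the joint cost from the covering problem. The second is a sampling theorem with leading constant one, in which orders that serve overlapping sets of jobs are counted only once. The third is the nested construction behind the lower bound.

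{\it Organization of the paper.\/} Section~\ref{sec:form} defines the problem and summarizes the results. Section~\ref{sec:lp} develops a linear relaxation, and Section~\ref{sec:round} proves the rounding result. Sections~\ref{sec:gen} and~\ref{sec:unit} give the algorithms for the general input and for unit-time jobs. Section~\ref{sec:lb} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation and overview of main results}\label{sec:form}

There are $n$ jobs, $s$ resources and one machine. Job $j$ has a release date $r_j\ge0$ and a processing time $p_j\ge1$. As in the classical JRP, it requires one resource $i(j)$. Jobs with several resources appear only in Section~\ref{sec:lb}. Every resource is required by some job. All data are integers given in binary, and
\[
P=\max\Big\{3,\ \sum_jp_j\big/\min_jp_j\Big\}\ge n .
\]

A \emph{replenishment structure} $\Q=(Q_1,\dots,Q_s)$ gives the set $Q_i$ of times at which resource $i$ is ordered. Its cost is
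\[
c_\Q=K_0\Big|\bigcup_{i=1}^sQ_i\Big|+\sum_{i=1}^sK_i|Q_i|,
\]
where $K_0,\dots,K_s\ge0$. The \emph{ready time} of job $j$ is $\rho_j=\min\{t\in Q_{i(j)}:t\ge r_j\}$. The job can be processed from $\rho_j$ on, and it may be preempted at integer times.

We consider three problems.
\begin{enumerate}
\item[(D)] $1|jrp,r_j,\bar d_j,pmtn|c_\Q$: minimize $c_\Q$ subject to $C_j\le\bar d_j$ for all $j$.
\item[(M)] $1|jrp,r_j,pmtn|f_{\max}+c_\Q$: minimize $c_\Q+\max_jf_j(C_j)$.
\item[(S)] $1|jrp,r_j,pmtn|\sum f_j+c_\Q$: minimize $c_\Q+\sum_jf_j(C_j)$.
\end{enumerate}
The functions $f_j$ are non-decreasing, take values in $\mathbb Z_{\ge0}\cup\{\infty\}$, and can be evaluated in polynomial time. We assume that a solution of finite cost exists, and $OPT$ denotes the optimum.

\paragraph{Example}
Let $K_0=0$. For each resource $i$, a job of length $p_i$ is released at time $0$, and a job of length one is released at time $\ell$, where $0<\ell\le\sum_ip_i$. All deadlines equal the total processing time, so the machine must never be idle. Every resource has to be ordered at time $\ell$ or later in any case. At time $0$ we must also order a cheapest set of resources whose jobs have total length at least $\ell$. This is a knapsack problem, and the only purpose of this order is to keep the machine busy. In general, every time interval gives such a knapsack constraint, and one order contributes different amounts to different intervals.

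\medskip
Our main result consists of Theorems~\ref{thm:main} and~\ref{thm:lb}. They show that the approximation threshold of (D) and (M) is $\ln\ln P$, and that the threshold of (S) lies between $\ln\ln P$ and $2\ln\ln P$. In terms of $n$ alone, the threshold of all three problems is $\Theta(\log n)$. Total flow time is easier: it has an $O(\log\log n)$-approximation algorithm for any processing times, and a constant factor one for unit-time jobs. The lower bounds use exponentially large processing times, and they do not apply to flow time objectives. Table~\ref{tab} gives an overview.

\begin{table}[h]
\caption{Earlier and new offline results. Preemption is allowed and $\eps>0$ is fixed. Additive constants are omitted. The new results assume one resource per job, except in the last row.}\label{tab}
\begin{center}\small
\begin{tabular}{lll}
\hline
Problem & Result & Source\\
\hline
(D) without a machine & $1.574$-approx. & \cite{B15}\\
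(S) without replenishment costs & $O(\log\log(np_{\max}))$-approx. & \cite{BP}\\
$\sum w_jF_j+c_\Q$, $p_j=1$, constant $s$ & polynomial & \cite{GKTB}\\
\hline
(D), (M) & $(1+\eps)\ln\ln P$-approx. & Theorem~\ref{thm:main}\\
(S) & $(2+\eps)\ln\ln P$-approx. & Theorem~\ref{thm:main}\\
$\sum F_j+c_\Q$ & $(2+\eps)\ln\ln n$-approx. & Corollary~\ref{cor:flow}\\
$\sum F_j+c_\Q$, $p_j=1$ & $49$-approx. & Theorem~\ref{thm:unit}\\
(D), $T_{\max}+c_\Q$, $\sum T_j+c_\Q$ & $(1-\eps)\ln\ln P$ is NP-hard & Theorem~\ref{thm:lb}\\
the same, two resources per job & $2^{\log^{1-\eps}n}$ is quasi-NP-hard & Theorem~\ref{thm:two}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Properties of a linear relaxation}\label{sec:lp}

Fix an accuracy $\eta$ such that $1/\eta$ is an integer and $\eta\le1/14$. In Sections~\ref{sec:lp}--\ref{sec:gen}, hidden constants may depend on $\eta$. Let $\T$ be the set of release dates, let $t_{\max}=\max\T$, and let $H=t_{\max}+\sum_jp_j$.

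\begin{observation}\label{obs:basic}
We may assume that $Q_i\subseteq\T$ for all $i$ \cite{GKTB}, and that $C_j\le H$ for all $j$. Every resource is ordered at least once, so $\sum_{i=0}^sK_i\le OPT$.
\end{observation}

\begin{lemma}[Horn \cite{Horn}]\label{lem:horn}
There is a preemptive schedule that processes each job $j$ within $[\rho_j,d_j]$ if and only if
\[
p(\{j:\rho_j\ge a,\ d_j\le b\})\le(b-a)^+
\]
for all $a$ and $b$. It suffices to check this when $a$ is a ready time and $b$ is a deadline. The earliest deadline first rule finds such a schedule whenever one exists.
\end{lemma}

In particular, we can find a solution of finite cost. We order every resource at every release date, and in (M) and (S) we take as the deadline of $j$ the last time $t\le H$ with $f_j(t)<\infty$.

We treat (D) and (S) together, and return to (M) in Section~\ref{sec:gen}. Each job gets a set $D_j$ of candidate deadlines. In (D), let $D_j=\{\bar d_j\}$ and $f_j(\bar d_j)=0$. In (S), we try the values $Z=0,1,2,4,\dots$ up to twice the cost of the solution above, and keep the best result. So we may assume $OPT\le Z\le2\,OPT$. Let $D_j$ consist of those of the numbers
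\[
\max\{t\le H:f_j(t)\le k\eta Z/n\},\qquad k=0,1,\dots,n/\eta,
\]
that exist. Let $D=\bigcup_jD_j$.

A \emph{plan} consists of a replenishment structure within $\T$ and deadlines $d_j\in D_j$ that can all be met. Its cost is $c_\Q+\sum_jf_j(d_j)$. Rounding an optimal completion time up to $D_j$ costs at most $\eta Z/n$. Hence the minimum cost $OPT'$ of a plan is at most $(1+2\eta)OPT$.

A \emph{fractional point} is a non-negative vector $(x,y,z)$ such that $x_{it}\le y_t\le1$ for all resources $i$ and all $t\in\T$, and $\sum_{d\in D_j}z_{jd}=1$ for all $j$. Its cost is the sum of
\[
c_x=\sum_{i,t}K_ix_{it},\qquad c_y=K_0\sum_ty_t,\qquad c_z=\sum_{j,d}f_j(d)z_{jd}.
\]
A plan is encoded by a $0/1$ point of the same cost: $x_{it}=1$ if $t\in Q_i$, $y_t=1$ if $t\in\bigcup_iQ_i$, and $z_{jd}=1$ if $d=d_j$.

Let $0<\theta\le1/3$. We assign to each fractional point a \emph{skeleton} $(U,\Q^0,d^0)$. It is a first rounding of the point, and it may overload the machine. To \emph{mark} $\T$ with respect to non-negative weights, we scan it from left to right. We mark a time as soon as the weight since the previous mark, including the current time, is at least $\theta$. The number of marks is at most the total weight divided by $\theta$, and every run of consecutive unmarked times has weight less than $\theta$. The skeleton is defined as follows.
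\begin{itemize}
\item $U$ consists of $t_{\max}$ and the times marked with respect to $y$.
\item $Q_i^0$ consists of $t_{\max}$ and the neighbours in $U$ of the times marked with respect to $(x_{it})_{t\in\T}$. The neighbours of $t$ are $\min\{u\in U:u\ge t\}$ and, if it exists, $\max\{u\in U:u\le t\}$.
\item $d_j^0$ is the smallest $d\in D_j$ with $\sum_{d'>d}z_{jd'}\le\theta$.
\end{itemize}
Let $\rho_j^0$ be the ready time of $j$ under $\Q^0$. Since $\sum_{d\ge d_j^0}z_{jd}>\theta$, Observation~\ref{obs:basic} and the bound on the number of marks give
\begin{equation}\label{eq:skel}
K_0|U|+\sum_{i=1}^sK_i|Q_i^0|\le OPT+\frac{c_y+2c_x}{\theta},\qquad \sum_jf_j(d_j^0)\le\frac{c_z}{\theta}.
\end{equation}

An \emph{extra order} is a pair $v=(i,u)$ with $u\in U\setminus Q_i^0$. Its cost is $c_v=K_i$, because the joint cost at $u$ is already paid in~\eqref{eq:skel}. Let $V_1$ be the set of extra orders. For $v=(i,u)\in V_1$, let $e_v$ be the first time in $Q_i^0$ after $u$, and let
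\[
J_v=\{j:i(j)=i,\ r_j\le u<\rho_j^0\}.
\]
All jobs in $J_v$ have $\rho_j^0=e_v$, and adding $v$ makes them ready by time $u$. Two extra orders are in the same \emph{group} if they have the same resource and the same $e_v$. Thus \emph{the sets $J_v$ of extra orders from different groups are disjoint}.

Let $\bar x_v$ be the sum of $x_{it}$ over those $t\in\T$ for which $u=\min\{u'\in U:u'\ge t\}$. Then $\sum_vc_v\bar x_v\le c_x$.

\begin{proposition}\label{prop:group}
Every group $g$ satisfies $\bar x(g)\le\theta$.
\end{proposition}

\begin{proof}
Let $i$ be the resource of $g$. As $Q_i^0\subseteq U$, all times that contribute to $\bar x(g)$ lie in one maximal run $I$ of consecutive times of $\T$ outside $Q_i^0$. If $I$ has no time marked for $i$, then $\sum_{t\in I}x_{it}<\theta$. Otherwise the neighbours in $U$ of such a time belong to $Q_i^0$, so $I$ contains no time of $U$. Then $\sum_{t\in I}x_{it}\le y(I)<\theta$.
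\end{proof}

Next we measure how much work can be made ready before a time $a$. Let $X$ be a set of jobs with $\rho_j^0\ge a$ for all $j\in X$, and let $R>0$ be an integer. Let $u(a)$ be the last time of $U$ before $a$, or $-\infty$ if there is none. Put $\pi_{it}=p(\{j\in X:i(j)=i,\ r_j\le t\})$, and define the linear function
\[
\Psi_{X,a,R}(x',y')=R\sum_{u(a)<t<a}y'_t+\sum_{i=1}^s\ \sum_{t\le u(a)}\min\{\pi_{it},R\}\,x'_{it}.
\]
It gives full credit to any joint order between $u(a)$ and $a$. Such orders have little fractional weight, and all earlier orders can be moved to times of $U$ without passing $a$. This is how we eliminate the joint cost.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[i)] If $(x',y')$ encodes a replenishment structure with ready times $\rho_j$, then $\Psi_{X,a,R}(x',y')\ge\min\{R,\ p(\{j\in X:\rho_j<a\})\}$.
\item[ii)] The point $(x,y)$ that defines the skeleton satisfies
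\[
\Psi_{X,a,R}(x,y)\le\theta R+\sum_{v=(i,u)\in V_1,\ u<a}\min\{p(J_v\cap X),R\}\,\bar x_v .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) is clear if there is an order strictly between $u(a)$ and $a$. Otherwise each $j\in X$ with $\rho_j<a$ has $\rho_j\le u(a)$, and it is counted in $\pi_{i(j),\rho_j}$. The claim follows because $\min\{\cdot,R\}$ is subadditive.

For ii), the first term of $\Psi$ is at most $\theta R$ by the definition of $U$. For $t\le u(a)$, let $u$ be the first time of $U$ with $u\ge t$. Then $u<a$ and $\pi_{it}\le\pi_{iu}$. The jobs counted in $\pi_{iu}$ satisfy $r_j\le u<\rho_j^0$. Hence $\pi_{iu}=0$ if $u\in Q_i^0$, and $\pi_{iu}=p(J_{(i,u)}\cap X)$ otherwise.
\end{proof}

For $a\in\T$ and $b\in D$, let
\[
X(a,b)=\{j:\rho_j^0\ge a,\ d_j^0\le b\},\qquad R(a,b)=p(X(a,b))-(b-a)^+.
\]
The pair $(a,b)$ is \emph{overloaded} if $R(a,b)>0$. For each overloaded pair, with $X=X(a,b)$ and $R=R(a,b)$, the skeleton defines the inequality
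\begin{equation}\label{eq:kc}
\Psi_{X,a,R}(x',y')+\sum_{j\in X}\ \sum_{d>b}\min\{p_j,R\}\,z'_{jd}\ge R .
\end{equation}

\begin{lemma}\label{lem:lp}
In polynomial time we can find a fractional point of cost at most $OPT'$ that satisfies the inequalities~\eqref{eq:kc} of its own skeleton.
\end{lemma}

\begin{proof}
Every plan satisfies the inequalities of every skeleton. Indeed, by Lemma~\ref{lem:horn}, the jobs $j\in X$ that have $\rho_j<a$ or $d_j>b$ in the plan have total length at least $R$. Lemma~\ref{lem:psi}\,i) and subadditivity now give~\eqref{eq:kc}.

We proceed as in~\cite{CFLP}. For an integer $\Gamma$, consider the polytope of fractional points of cost at most $\Gamma$ that satisfy the inequalities of all skeletons. Its coefficients have polynomial length. Run the ellipsoid method~\cite{GLS}. At each query point, check the basic constraints, the cost bound, and the polynomially many inequalities of its own skeleton. Stop with success if they all hold, and otherwise return a violated one.

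After polynomially many steps we either succeed or learn that the polytope is empty. The latter implies $\Gamma<OPT'$. Binary search finds a successful $\Gamma$ such that $\Gamma-1$ fails or is negative. Then $\Gamma\le OPT'$.
\end{proof}

\section{Rounding covering problems with groups}\label{sec:round}

This section does not refer to scheduling. Put $h=4/\eta$ and $\delta=\eta/h=\eta^2/4$. Let $V$ be a set of $N$ elements with costs $c_v\ge0$, partitioned into groups. We write $c(x)=\sum_vc_vx_v$, and $\nu(S)$ for the number of groups that meet $S\subseteq V$. A rational vector $x\ge0$ is \emph{spread} if $x(g)\le\delta$ for every group $g$. In that case $\nu(S)\ge x(S)/\delta$ for every $S$.

\begin{definition}
A family $\A$ of subsets of $V$ is \emph{$L$-thin} if, for all $W\subseteq V$ and $k\ge1$, there are at most $L|W|$ distinct $k$-element sets of the form $A\cap W$ with $A\in\A$.
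\end{definition}

This is a form of the shallow cell complexity of~\cite{CGKS}. Families are given by explicit lists.

\begin{lemma}\label{lem:order}
Let $\A$ be $L$-thin and $W\subseteq V$. In polynomial time we can order $W$ as $v_1,v_2,\dots$ so that, with $W_i=\{v_1,\dots,v_i\}$ and $\B_i=\{A\cap W_i:v_i\in A\in\A\}$, we have $\sum_{B\in\B_i}|B|^{-3}\le2L$ for all $i$.
\end{lemma}

\begin{proof}
Let $B$ range over the distinct non-empty sets $A\cap W$. Then
\[
\sum_{v\in W}\sum_{B\ni v}|B|^{-3}=\sum_B|B|^{-2}\le L|W|\sum_{k\ge1}k^{-2}\le2L|W| .
\]
So the inner sum is at most $2L$ for some $v$. Put this element last, and order the rest recursively.
\end{proof}

\begin{proposition}\label{prop:sample}
Let $\A$ be $L$-thin, where $L\ge\max\{3,\ln N\}$, and let $x$ be spread. In deterministic polynomial time we can find $S\subseteq V$ such that
\[
c(S)\le\Big(\frac{\ln L}{1-10\eta}+O(1)\Big)c(x),
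\]
and $\nu(S\cap A)\ge h\,x(A)/2$ for every $A\in\A$ with $x(A)\ge1-\eta$.
\end{proposition}

\begin{proof}
We use two \emph{preliminary rounds} and one \emph{final round}. The preliminary rounds make the positive entries of the vector large, so that the union bound in the final round loses little more than the factor $L$.

\emph{One round.} The input is a spread vector $x$ whose entries are multiples of $1/\Lambda$, for an integer $\Lambda\ge3$. Order its support by Lemma~\ref{lem:order}. Put $\mu_0=1-7\eta$ and $\gamma=\ln(2L\Lambda^4)/\mu_0$. Let $M$ be the smallest multiple of $1/\delta$ such that
\[
M\ge\frac{2\gamma}{\eta^2}\ \text{ in a preliminary round},\qquad M\ge\frac{\gamma+h\ln(1/\eta)}{1-2\eta}\ \text{ in the final round}.
\]
Perform $\delta M$ trials in each group, all independently. A trial picks the element $v$ of the group with probability $x_v/\delta$, and picks nothing with the remaining probability. Let $x'_v$ be the number of times $v$ is picked, divided by $M$. Then $x'$ is spread, its entries are multiples of $1/M$, and its expectation is $x$.

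Consider a set $B\in\B_i$ with $\mu=x(B)\ge\mu_0$. In a preliminary round, $B$ is \emph{bad} if $x'(B)<(1-\eta)\mu$. In the final round, it is bad if $\nu(B\cap\supp x')<h\mu$. No other set is bad. The element $v_i$ is \emph{forced} if $\B_i$ contains a bad set. Let $F$ be the set of forced elements.

\emph{The probability of a bad set.} We claim that $B$ is bad with probability at most $e^{-\gamma\mu}$. In a preliminary round, the Chernoff bound gives $e^{-\eta^2M\mu/2}\le e^{-\gamma\mu}$.

In the final round, put $Y=\nu(B\cap\supp x')$, $\mu_g=x(B\cap g)\le\delta$ and $\xi=\delta M+\ln(1/\eta)$. The trials of group $g$ all miss $B$ with probability $(1-\mu_g/\delta)^{\delta M}\le e^{-M\mu_g}$. Moreover,
$(e^{M\mu_g}-1)e^{-\xi}\le M\mu_ge^{\delta M-\xi}=\eta M\mu_g$. Hence
\[
\mathbb E\,e^{-\xi Y}\le\prod_ge^{-M\mu_g}\big(1+(e^{M\mu_g}-1)e^{-\xi}\big)\le e^{-(1-\eta)M\mu}.
\]
Since $\xi h=\eta M+h\ln(1/\eta)$, Markov's inequality gives
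\[
\Pr(Y<h\mu)\le e^{\xi h\mu-(1-\eta)M\mu}\le e^{-\gamma\mu}.
\]

\emph{The cost of the forced elements.} We have $|B|\le\Lambda\mu$. Since $\gamma\mu_0\ge3$, the function $\mu^3e^{-\gamma\mu}$ decreases for $\mu\ge\mu_0$. Therefore
\[
|B|^3\Pr(B\text{ is bad})\le\Lambda^3e^{-\gamma\mu_0}=\frac1{2L\Lambda}.
\]
By Lemma~\ref{lem:order}, the expected number of bad sets in $\B_i$ is at most $1/\Lambda\le x_{v_i}$. So for any $\lambda\ge0$, the random variable
\[
\lambda c(x')+\sum_ic_{v_i}\,|\{B\in\B_i:B\text{ is bad}\}|
\]
has expectation at most $(\lambda+1)c(x)$. After some trials are fixed, each bad event is still a tail event of a sum of independent $0/1$ variables. Its probability can thus be computed exactly by dynamic programming. The method of conditional expectations finds an outcome with
\begin{equation}\label{eq:round}
\lambda c(x')+c(F)\le(\lambda+1)c(x).
\end{equation}

\emph{The effect on a set of $\A$.} Let $A\in\A$ satisfy $(1-\eta)x(A)\ge\mu_0$. Call $v_i\in A$ \emph{late} if $x(A\cap W_i)\ge(1-\eta)x(A)$. The late elements have total weight at least $\eta x(A)$. If they are all forced, then
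\[
\nu(F\cap A)\ge\eta x(A)/\delta=h\,x(A).
\]
Otherwise some set $A\cap W_i\in\B_i$ of weight at least $(1-\eta)x(A)$ is not bad. In a preliminary round this gives $x'(A)\ge(1-\eta)^2x(A)$. In the final round it gives $\nu(A\cap\supp x')\ge(1-\eta)h\,x(A)$.

\emph{The whole procedure.} Let $x$ now denote the vector in the statement. Round its entries down to multiples of $\eta/(2N)$, and run the three rounds, each on the output of the previous step. Their parameters are $M_1=O(\ln L+\ln N)=O(L)$, then $M_2=O(\ln L)$, and finally
\[
M_3=\frac{\ln L}{(1-7\eta)(1-2\eta)}+O(\ln\ln L)\le\frac{\ln L}{1-10\eta}+O(1).
\]
Let $S$ consist of all forced elements and the support of the last vector. This support costs at most $M_3$ times as much as the last vector. Applying~\eqref{eq:round} with $\lambda=M_3+2$, $M_3+1$ and $M_3$ in the three rounds gives $c(S)\le(M_3+3)c(x)$.

Let $A\in\A$ with $x(A)\ge1-\eta$. The initial rounding loses at most $\eta/2\le\eta x(A)$. Until a round forces all late elements of $A$, the weight of $A$ at the start of each round is at least $(1-\eta)^5x(A)$. As $(1-\eta)^7\ge\mu_0$, the previous paragraph applies to each of these rounds. In every case $\nu(S\cap A)\ge(1-\eta)^6h\,x(A)\ge h\,x(A)/2$.
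\end{proof}

The surplus factor $h/2$ pays for rounding sizes to powers of two, so this rounding does not affect the leading constant.

\begin{lemma}\label{lem:knap}
Let $x$ and $S$ be as in Proposition~\ref{prop:sample}. Let $\beta\in\mathbb Z_{\ge0}^V$ be such that every non-empty \emph{level set} $A_k=\{v:\beta_v\ge2^k\}$, $k\ge0$, belongs to $\A$. If $R>0$ is an integer and $\sum_v\min\{\beta_v,R\}x_v\ge R$, then
\[
\sum_g\ \max_{v\in S\cap g}\beta_v\ge R,
\]
where the maximum of the empty set is zero.
\end{lemma}

\begin{proof}
The assumption says that $\sum_{w=1}^Rx(\{v:\beta_v\ge w\})\ge R$. There are at most $2^k$ terms with $2^k\le w<2^{k+1}$, and each is at most $x(A_k)$. Let $I=\{k:x(A_k)\ge1-\eta\}$. The terms with $k\notin I$ sum to at most $(1-\eta)R$, so $\sum_{k\in I}2^kx(A_k)\ge\eta R$. Every $v$ satisfies $\beta_v\ge\sum_{k:v\in A_k}2^{k-1}$. Therefore
\[
\sum_g\max_{v\in S\cap g}\beta_v\ge\sum_k2^{k-1}\nu(S\cap A_k)\ge\frac h4\sum_{k\in I}2^kx(A_k)\ge\frac{h\eta}4R=R.\qedhere
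\]
\end{proof}

\section{Approximation algorithm for the general input}\label{sec:gen}

Take $\theta=\delta/3$, the point $(x,y,z)$ of Lemma~\ref{lem:lp}, and its skeleton. We remove the overloads by extra orders and by \emph{extensions}. An extension is a pair $v=(j,d)$ with $d\in D_j$ and $d>d_j^0$, and it costs $f_j(d)$. Let $V_2$ be the set of extensions. The extensions of one job form a group, whose weight under $z$ is at most $\theta$.

For $a\in\T$ and $b\in D$, the work that $v$ removes from $X(a,b)$ is
\[
\beta_v(a,b)=\begin{cases}
p(\{j\in J_v:d_j^0\le b\})&\text{if }v=(i,u)\in V_1\text{ and }u<a\le e_v,\\
p_j&\text{if }v=(j,d)\in V_2,\ d_j^0\le b<d\text{ and }a\le\rho_j^0,\\
0&\text{otherwise.}
\end{cases}
\]
For $m=1,2$, let $\A_m$ be the family of the non-empty sets $\{v\in V_m:\beta_v(a,b)\ge2^k\}$, over all $a$, $b$ and $k\ge0$.

\begin{proposition}\label{prop:thin}
The families $\A_1$ and $\A_2$ are $(2\log_2P+4)$-thin, and they have $O(n^5)$ members.
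\end{proposition}

\begin{proof}
Fix $k$. We give each element an interval and a key. For $v=(i,u)\in V_1$, the interval is $(u,e_v]$, and the key is the least $b$ with $p(\{j\in J_v:d_j^0\le b\})\ge2^k$, or $\infty$ if there is none. For $v=(j,d)\in V_2$, the interval is $[d_j^0,d)$, and the key is $-\rho_j^0$ if $p_j\ge2^k$, and $\infty$ otherwise. In either family, a level set consists of the elements whose interval contains a given point and whose key is at most a given number.

Let $W\subseteq V_m$. As the point moves along the line, the set of elements of $W$ whose interval contains it takes at most $2|W|$ non-empty values. For each value, the subsets obtained by bounding the key are nested, so there is at most one of each cardinality. Thus the sets for a fixed $k$ form a $2$-thin family. The positive values of $\beta$ lie between $\min_jp_j$ and $P\min_jp_j$, so there are at most $\log_2P+2$ different non-empty families of this kind.

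Finally, there are $O(n^3)$ pairs $(a,b)$, and each has at most $|V_m|=O(n^2)$ distinct non-empty level sets.
\end{proof}

A family with $L$ members is $L$-thin, and $\ln|V_m|=O(\ln P)$. So Proposition~\ref{prop:sample} applies to both families with $L=O(\min\{\ln P,n^5\})$. Its cost factor is then
\begin{equation}\label{eq:alpha}
\alpha=\frac{\min\{\ln\ln P,\ 5\ln n\}}{1-10\eta}+O(1).
\end{equation}
Let $\sigma=1/(1-\theta)$ for (D), and $\sigma=2/(1-\theta)$ for (S). Since $\sigma\theta\le\delta$, the vector $\sigma z$ is spread on $V_2$. By Proposition~\ref{prop:group}, $\sigma\bar x$ is spread on $V_1$.

\begin{algorithm}[h]
\caption{Approximation algorithm for (D) and (S)}\label{alg}
\begin{enumerate}
\item Compute the point of Lemma~\ref{lem:lp} and its skeleton $(U,\Q^0,d^0)$.
\item Apply Proposition~\ref{prop:sample} to $(V_1,\A_1,\sigma\bar x)$ and to $(V_2,\A_2,\sigma z)$. Let $S_1$ and $S_2$ be the results.
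\item Add the extra orders of $S_1$ to $\Q^0$. Let $d_j$ be the largest of $d_j^0$ and the values $d$ with $(j,d)\in S_2$.
\item Schedule the ready jobs by the earliest deadline first rule.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:feas}
The schedule of Algorithm~\ref{alg} meets all deadlines $d_j$.
\end{proposition}

\begin{proof}
We verify the condition of Lemma~\ref{lem:horn} for $a\in\T$ and $b\in D$. Step~3 only decreases ready times and increases deadlines. So the jobs with $\rho_j\ge a$ and $d_j\le b$ form a subset of $X=X(a,b)$. It suffices to show that, if the pair is overloaded, then jobs of total length at least $R=R(a,b)$ have left $X$.

By~\eqref{eq:kc} and Lemma~\ref{lem:psi}\,ii),
\[
\sum_{v\in V_1}\min\{\beta_v(a,b),R\}\,\bar x_v+\sum_{v\in V_2}\min\{\beta_v(a,b),R\}\,z_v\ge(1-\theta)R .
\]
In (D) the set $V_2$ is empty. Hence, in both problems, one of the two sums is at least $R/\sigma$. By Lemma~\ref{lem:knap}, the corresponding set $S_m$ contains elements from distinct groups whose values $\beta_v(a,b)$ sum to at least $R$. Elements from distinct groups of $V_m$ remove disjoint sets of jobs from $X$.
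\end{proof}

\begin{theorem}\label{thm:main}
Suppose that each job requires one resource. For every fixed $\eps>0$ there is a deterministic polynomial time algorithm with approximation ratio
\begin{enumerate}
\item[i)] $(1+\eps)\ln\ln P+O(1)$ for {\rm(D)} and {\rm(M)},
\item[ii)] $(2+\eps)\ln\ln P+O(1)$ for {\rm(S)}.
\end{enumerate}
In all three cases the ratio is also $O(\log n)$. The hidden constants depend only on $\eps$.
\end{theorem}

\begin{proof}
By~\eqref{eq:skel} and Propositions~\ref{prop:sample} and~\ref{prop:feas}, Algorithm~\ref{alg} returns a solution of cost at most
\[
OPT+(2/\theta+\sigma\alpha)\,OPT'\le\big(1+(1+2\eta)(2/\theta+\sigma\alpha)\big)OPT .
\]
For small enough $\eta$, the claims for (D) and (S) follow from~\eqref{eq:alpha}.

For (M), try $\Phi=0,1,2,4,\dots$ up to twice the cost of a finite solution. For each value, solve (D) with $\bar d_j=\max\{t\le H:f_j(t)\le\Phi\}$, provided that these deadlines exist and can be met. Keep the best result. Let an optimal solution have scheduling cost $f^*$ and replenishment cost $c^*$. One of the values satisfies $f^*\le\Phi\le2f^*$. For this value the optimum of (D) is at most $c^*$, and our scheduling cost is at most $2f^*$. So the ratio grows by at most two.
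\end{proof}

\begin{corollary}\label{cor:flow}
Suppose that each job requires one resource and has a weight $w_j>0$, and let $\omega=w_{\max}/w_{\min}$. For every fixed $\eps>0$, the problem $1|jrp,r_j,pmtn|\sum w_jF_j+c_\Q$ has a polynomial time algorithm with ratio $(2+\eps)\ln\ln(3n\omega)+O(1)$.
\end{corollary}

\begin{proof}
Raise every processing time below $q=\lceil\eta p_{\max}/(n^2\omega)\rceil$ to $q$. Inserting the additional work into an optimal schedule delays each job by at most $n(q-1)$. So the optimum grows by at most $n^2w_{\max}(q-1)\le\eta w_{\min}p_{\max}\le\eta\,OPT$. The new instance has $P\le n^3\omega/\eta$. Apply Theorem~\ref{thm:main} to it, and shorten the jobs again.
\end{proof}

\section{Approximation algorithm for unit-time jobs}\label{sec:unit}

We turn to $1|jrp,p_j=1,r_j|\sum F_j+c_\Q$, with one resource per job. For a given $\Q$, it is optimal to use a \emph{non-idling} schedule, which processes a ready job whenever there is one. Let $n(t)=|\{j:r_j\le t<C_j\}|$, and let $\G=\{r+k:r\in\T,\ 0\le k\le n\}$. For $t\in\G$, let $\Delta_t$ be the distance to the next point of $\G$, or zero if $t$ is the last one.

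\begin{lemma}\label{lem:queue}
In a non-idling schedule, $\sum_jF_j=\sum_{t\in\G}\Delta_t\,n(t)$. Moreover, for $t\in\G$,
\[
n(t)=\max_{a\in\G,\ a\le t}\big(|\{j:r_j\le t,\ \rho_j\ge a\}|-(t-a)\big).
\]
\end{lemma}

\begin{proof}
We have $\sum_jF_j=\sum_{t\in\mathbb Z}n(t)$. If $t\in\G$ and $t+1\notin\G$, then the last release date up to $t$ is $t-n$. All jobs ready by then are complete at $t$, and nothing changes until the next release date. After the last point of $\G$ no job is left. This proves the first formula.

At most $t-a$ jobs with $\rho_j\ge a$ are complete at $t$, so $n(t)$ is at least the maximum. For equality, take the smallest $a\le t$ such that the machine is busy throughout $[a,t)$. It is idle in $[a-1,a)$, so all jobs with $\rho_j<a$ are complete at $a$. Exactly $t-a$ other jobs are complete at $t$. Finally, either $a=t$ or $a$ is a ready time, so $a\in\G$.
\end{proof}

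We also use a known result on \emph{priority line cover}. In this problem, points on a line have demands, and intervals have heights and costs. Each point must lie in a chosen interval whose height is at least its demand. Given a fractional solution of the natural covering LP, an integral solution of at most twice its cost can be found in polynomial time \cite[Theorems 3 and 5]{CGK}.

\begin{theorem}\label{thm:unit}
If each job requires one resource, then $1|jrp,p_j=1,r_j|\sum F_j+c_\Q$ has a deterministic polynomial time $49$-approximation algorithm.
\end{theorem}

\begin{proof}
We keep $x$, $y$, $U$ and $\Q^0$ from Section~\ref{sec:lp}, now with $\theta=1/12$. In place of the deadline variables we use $z_{tq}\ge0$ for $t\in\G$ and $0\le q\le n$, with $\sum_qz_{tq}=1$. The value $z_{tq}=1$ encodes $n(t)=q$, and $c_z=\sum_{t,q}\Delta_t\,q\,z_{tq}$. Let $q_t$ be the smallest $q$ with $\sum_{q'>q}z_{tq'}\le\theta$. Then $\sum_t\Delta_tq_t\le12c_z$.

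For $a\le t$ in $\G$, let $X=\{j:r_j\le t,\ \rho_j^0\ge a\}$ and $R=|X|-(t-a)-q_t$. If $R>0$, we impose
\[
\Psi_{X,a,R}(x',y')+R\sum_{q>q_t}z'_{tq}\ge R .
\]
Every non-idling solution satisfies this. Indeed, if $n(t)\le q_t$, then at least $R$ jobs of $X$ are ready before $a$ by Lemma~\ref{lem:queue}, and Lemma~\ref{lem:psi}\,i) applies. As in Lemma~\ref{lem:lp}, we find a point with $c_x+c_y+c_z\le OPT$ that satisfies its own inequalities.

For an extra order $v=(i,u)$, let $I_v=(u,e_v]$ and $\beta_v=|J_v|$. If $u<a$, then $J_v\cap X$ equals $J_v$ for $a\in I_v$, and it is empty otherwise. So Lemma~\ref{lem:psi}\,ii) shows that every pair $(a,t)$ with $R>0$ satisfies
\begin{equation}\label{eq:unit}
\sum_{v:\,a\in I_v}\min\{\beta_v,R\}\,\bar x_v\ge(1-2\theta)R=\tfrac56R .
\end{equation}
We choose extra orders that make at least $R$ jobs of $X$ ready before $a$, for each such pair.

Call the pair \emph{heavy} if $\bar x(\{v:a\in I_v,\ \beta_v\ge R\})\ge1/6$, and \emph{light} otherwise. The vector $6\bar x$ is a fractional priority line cover of the heavy pairs, with points $a$, demands $R$, intervals $I_v$ and heights $\beta_v$. So all heavy pairs can be served at a cost of at most $12c_x$.

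For the light pairs, say that $v$ has \emph{class} $k$ if $2^k\le\beta_v<2^{k+1}$. Let $\mu_k(a)$ be the total weight under $\bar x$ of the class $k$ orders with $a\in I_v$. By~\eqref{eq:unit}, the orders with $\beta_v<R$ contribute at least $2R/3$ to a light pair. Hence
\[
\sum_{k:\,2^k<R}2^k\mu_k(a)\ge R/3 .
\]
In each group and class, move all the weight to the earliest order, which we call the \emph{representative}. It has the same cost as the others, and its interval contains theirs. Multiply the weights by 12. By Proposition~\ref{prop:group} they are still at most one.

For each $k$ we now have a fractional solution of the following problem: choose distinct class $k$ representatives that cover each $a\in\G$ at least $\lfloor12\mu_k(a)\rfloor$ times. The constraint matrix is an interval matrix, so it is totally unimodular. We thus find integral solutions for all classes, of total cost at most $12c_x$.

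For a light pair, the values $2^k$ of the chosen representatives that cover $a$ sum to at least
\[
\sum_{k:\,2^k<R}2^k\big(12\mu_k(a)-1\big)\ge4R-2R=2R .
\]
Within a group these representatives have distinct classes, so their values sum to less than twice the largest $\beta_v$ among them. Different groups serve disjoint sets of jobs. Hence at least $R$ jobs of $X$ become ready before $a$.

Add all chosen orders to $\Q^0$, and take a non-idling schedule. Lemma~\ref{lem:queue} gives $n(t)\le q_t$ for all $t\in\G$. By the first inequality of~\eqref{eq:skel}, the total cost is at most
\[
OPT+12c_y+(24+12+12)c_x+12c_z\le49\,OPT.\qedhere
\]
\end{proof}

\section{Lower bounds for the best approximation ratio}\label{sec:lb}

Both lower bounds come from one reduction. As in~\cite{GKTB}, a job may now require a set of resources. It is ready once each of them has been ordered at or after its release date.

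We start from the following covering problem. There are $s$ resources and $N$ elements. Element $k$ has $m_k\ge1$ \emph{options}, each of which is a non-empty set of resources. Every resource occurs in some option. A \emph{cover} is a set of resources that contains an option of every element. Let $\kappa\ge1$ be the minimum size of a cover, and let $m=\max\{2,m_1,\dots,m_N\}$.

For a positive integer $\tau$, put
\[
G=\tau s,\qquad\lambda_k=Gm^{k-1},\qquad\ell=\sum_{k=1}^N\lambda_k,\qquad b_k=\sum_{k'=1}^k(m_{k'}-1)\lambda_{k'},\qquad b_0=0 .
\]
Let $K_0=0$ and $K_1=\dots=K_s=1$. There are $\tau$ \emph{stages}. In stage $t$, we create one job for each element $k$ and each of its options. The job requires the resources of the option. It has release date $(t-1)\ell$, processing time $\lambda_k$, and due date
\[
d_{t,k}=\tau\ell+(\tau-t)b_N+b_k .
\]
The time windows of the stages are nested. One final order can therefore serve the leftover jobs of all stages, but each stage needs a cover of its own to keep the machine busy with the right jobs.

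\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[i)] There is a non-preemptive solution with no tardy job and with $c_\Q\le\tau\kappa+s$.
\item[ii)] In every solution with $T_{\max}<G$, the resources ordered in $[(t-1)\ell,t\ell)$ form a cover, for each $t=1,\dots,\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), order a minimum cover at each time $(t-1)\ell$. Fill $[(t-1)\ell,t\ell)$ with one ready job of stage $t$ for each element. These jobs finish by $\tau\ell$, so they are on time. At $\tau\ell$, order all resources. Process the remaining jobs in decreasing order of stages, and within a stage in increasing order of elements. Each stage has $b_N$ units of work left. So the jobs of stage $t$ and element $k$ finish by $d_{t,k}$.

For ii), suppose that the resources ordered in $[(t-1)\ell,t\ell)$ contain no option of element $k$. Then none of the $m_k$ jobs of this element in stage $t$ is ready before $t\ell$. The same holds for all jobs of later stages, and each stage has total length $\ell+b_N$. All these jobs have due dates at most $d_{t,k}$. One of them completes no earlier than
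\[
t\ell+(\tau-t)(\ell+b_N)+m_k\lambda_k=d_{t,k}+\lambda_k-b_{k-1}.
\]
Since $b_{k-1}\le(m-1)\sum_{k'<k}\lambda_{k'}=\lambda_k-G$, this job has tardiness at least $G$.
\end{proof}

\begin{proposition}\label{prop:red}
Consider problem {\rm(D)} with the due dates as deadlines, or the objective $T_{\max}+c_\Q$, or the objective $\sum T_j+c_\Q$. From a solution of cost at most $r\cdot OPT$ we obtain in polynomial time a cover of size at most $r(1+s/\tau)\kappa$.
\end{proposition}

\begin{proof}
Let $Z$ be the cost of the solution. If $Z\ge G$, then the set of all resources is a cover of size $s\le Z/\tau$. Otherwise $T_{\max}<G$, and the smallest of the $\tau$ covers in Lemma~\ref{lem:red}\,ii) has size at most $Z/\tau$. By Lemma~\ref{lem:red}\,i), $Z\le r(\tau\kappa+s)$.
\end{proof}

The instance has $n\le\tau Nm$ jobs, and $P\le3nm^{N}$. If $\tau$ is polynomially bounded, then it can be written down in binary in polynomial time.

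\begin{theorem}\label{thm:lb}
Let $0<\eps<1$ and $c\ge0$ be constants. It is NP-hard to approximate {\rm(D)}, $1|jrp,r_j,pmtn|T_{\max}+c_\Q$ or $1|jrp,r_j,pmtn|\sum T_j+c_\Q$ within $(1-\eps)\ln\ln P+c$. For some $c'>0$, it is also NP-hard to approximate them within $c'\ln n$. This holds even if each job requires one resource, $K_0=0$, and $K_i=1$ for $i\ge1$.
\end{theorem}

\begin{proof}
For every $\eps'>0$, it is NP-hard to approximate set cover within $(1-\eps')\ln M$, where $M$ is the size of the instance \cite[Corollary 1.5]{DS}. Let the resources be the sets. Let the options of an element be the singletons $\{i\}$ such that set $i$ contains it. Then $N,s,m\le M$, and each job requires one resource.

Take $\tau=s\lceil2/\eps\rceil$. Then $n=O(M^3)$ and $\ln P=O(M\ln M)$, so $\ln\ln P\le(1+o(1))\ln M$. By Proposition~\ref{prop:red}, an algorithm with the first ratio approximates set cover within
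\[
(1+\eps/2)\big((1-\eps)(1+o(1))\ln M+c\big)\le(1-\eps/3)\ln M
\]
for large $M$. Instances of bounded size can be solved exactly. The second claim follows in the same way from $n=O(M^3)$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $0<\eps<1$. If each job may require two resources, then none of the three problems of Theorem~\ref{thm:lb} has a polynomial time $2^{\log^{1-\eps}n}$-approximation algorithm, unless every problem in NP can be solved in deterministic quasi-polynomial time.
\end{theorem}

\begin{proof}
In Min-Rep we are given a bipartite graph on $M$ vertices, with each side partitioned into classes. We seek a smallest vertex set that, for every two classes joined by an edge, contains both ends of some edge between them. Under the stated assumption, it cannot be approximated within $2^{\log^{1-\eps'}M}$ for any fixed $\eps'>0$ \cite{K}.

Let the resources be the non-isolated vertices, let the elements be the adjacent pairs of classes, and let the options be the edges between them. With $\tau=s$ we have $n=M^{O(1)}$. Proposition~\ref{prop:red} would give the ratio $2\cdot2^{\log^{1-\eps}n}$ for Min-Rep, which is at most $2^{\log^{1-\eps/2}M}$ for large $M$.
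\end{proof}

The due dates are essential in these theorems. For the objective $F_{\max}+c_\Q$ of~\cite{GKT}, a constant offline ratio is easy to obtain. Guess an integer $\Phi$ between the value of $F_{\max}$ in an optimal solution and twice that value. At each multiple of $\Phi$, order the resources of the jobs released since the previous multiple. Each optimal order serves jobs from at most two such batches, so the replenishment cost at most doubles. The optimal schedule remains feasible after a shift by $\Phi$. Hence the deadlines $r_j+2\Phi$ can be met, and Lemma~\ref{lem:horn} gives the schedule.

\section{Conclusions}\label{sec:concl}

A single machine changes the approximability of joint replenishment. With preemption and one resource per job, the threshold for deadlines and for maximum tardiness is $\ln\ln P$. Twice this bound can be achieved asymptotically for any sum of non-decreasing job costs.

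Several questions remain open. For (S), we have not determined the leading constant, which lies between one and two. Our reduction uses exponentially large processing times, so a constant ratio may be possible when they are polynomially bounded. It is also open whether total flow time has a constant ratio for arbitrary processing times. Finally, our algorithms are offline, and they do not settle the questions about competitive ratios raised in~\cite{GKT}.

\end{document}
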